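# Converse Theorems for General Control Problems of Bolza and Lagrange: Convexity up to Negligible Velocities

Claude

*Autonomous unpublished manuscript*

The convexity hypothesis of existence theory is shown to be necessary, up to negligible velocities. The Lagrangian may take the value $+\infty$. It is only assumed measurable, lower semicontinuous in state and velocity, and summably bounded below on bounded sets of states. Suppose that the minimum is attained, on every time interval and within every ball, whenever a continuous cost of the state and a bounded linear cost of the velocity are added. Then the Lagrangian can be raised to a Borel Lagrangian, convex in the velocity at every point, without changing the cost of any arc. The same conclusion holds for arcs in $W^{1,p}$, $1<p\le\infty$, if the functional is sequentially weakly lower semicontinuous there on every interval. A differential inclusion with closed graph and a compact set of trajectories has the same trajectories as a convex-valued Borel subinclusion.

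The proof derives a Jensen inequality by joining pieces of arcs at random, and then uses a minimax argument to select velocities for all arcs at once. Examples show that the convex Lagrangian need not be lower semicontinuous in the state, and that the corresponding relaxation theorem is false.

## 1. Introduction

We are concerned with the functionals

$$\Phi_I(x)=\int_I L(t,x(t),\dot x(t))\,dt,\qquad L:[0,1]\times R^n\times R^n\to R\cup\{+\infty\}.$$

Here $I$ is a nondegenerate compact subinterval of $[0,1]$, and $x$ belongs to the space $\mathcal A(I)$ of absolutely continuous functions from $I$ to $R^n$, called *arcs*. Rockafellar [1] showed that a control problem with running cost $K(t,x,v,u)$ and endpoint cost $l$ reduces, under a boundedness condition in $u$, to minimizing $\Phi_{[0,1]}(x)+l(x(0),x(1))$ with $L=\inf_uK$. The dynamics and the constraints are expressed by the infinite values of $L$. He then proved existence theorems from growth conditions and the convexity of $L$ in $v$.

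The following assumptions hold throughout. As in [1], $L$ is $\mathscr L\times\mathscr B$-measurable (Lebesgue sets in $t$, Borel sets in $(x,v)$), and $L(t,\cdot,\cdot)$ is lower semicontinuous. In addition, for each $r$ there is a summable function $\phi_r\ge0$ with

$$L(t,x,v)\ge-\phi_r(t)\qquad\text{if } |x|\le r .$$

This is the basic growth condition of [1] at the single costate $0$. An arc is *feasible* if $\Phi_I(x)<+\infty$. We write $\|x\|$ for the uniform norm, $\mathscr C(I)$ for the space of continuous functions with that norm, and $\mathcal A^p(I)$ for the arcs with $\|\dot x\|_p<\infty$.

Convexity is the hypothesis common to the existence theorems of Tonelli [2], Filippov [3], Cesari [4] and Rockafellar. Our purpose is to decide whether it is necessary in the generality of [1]. Taken literally it is not. A Lagrangian can have all the compactness properties obtained in [1] and yet be nonconvex at every $(t,x)$ where it is not identically $+\infty$ (Section 5). We prove that such a failure can always be removed without altering the functionals.

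A *convex representative of $L$ on $\mathcal A^p$* is a Borel function $\tilde L\ge L$ such that $\tilde L(t,x,\cdot)$ is convex and lower semicontinuous for every $(t,x)$, possibly identically $+\infty$, and

$$\int_I\tilde L(t,x(t),\dot x(t))\,dt=\Phi_I(x)\qquad\text{for all } I \text{ and all } x\in\mathcal A^p(I).$$

The velocities at which $\tilde L\ne L$ are then negligible: no feasible arc in $\mathcal A^p$ uses them on a set of times of positive measure.

We show that a convex representative exists on $\mathcal A^1=\mathcal A$ if minima are attained, on all intervals and within all balls, after the addition of any terms $g(t,x)+q(t)\cdot v$ with $g$ continuous and $q$ bounded. Thus an existence theorem that tolerates these changes, whatever its method of proof, applies only to functionals that have a convex Lagrangian. For $p>1$, a convex representative exists on $\mathcal A^p$ if every $\Phi_I$ is sequentially weakly lower semicontinuous there. No growth condition is needed for this. For differential inclusions, compactness of one set of trajectories on $[0,1]$ is enough.

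The necessity of convexity is classical for finite continuous or Carathéodory integrands [2, 5]. For control systems and inclusions it was studied by Brunovský [6] and by Cellina and Ornelas [7], under continuity assumptions in the state. In the Lipschitz case it follows from the Filippov–Ważewski relaxation theorem [8], which fails for merely continuous data (Pliś [9]). Olech [10] and Ioffe [11] allow infinite values, but their necessity theorems let $x$ and $v$ vary independently. Amar, Bellettini and Venturini [12] obtain integral representations on arcs with Borel integrands, under power growth from above and below. Barnard and Wolenski [13] identify the essential velocities of systems with a finite smooth stratification.

In our setting an arc may admit no feasible variation at all, so the usual zigzag construction is unavailable. Nor can one argue through relaxation. We give an inclusion in $R^4$ such that every measurable convex-valued inclusion retaining its trajectories also has trajectories outside their closure.

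Three earlier ideas enter the proof. The use of a potential to turn a failure of semicontinuity into a failure of existence is found in Ball and Murat [14]. The random concatenation of paths in Section 3 is the device used by Brunick and Shreve [15] for Itô processes. It gives a form of the superposition principle [16, Theorem 8.2.1] in which the curves are limits of feasible arcs. Mean velocities are familiar from the theory of occupation measures, where convexity is assumed and Jensen's inequality is deduced (see [17]); we proceed in the opposite direction. Finally, the minimax step in Section 4 is modeled on Rainwater's lemma [18], which Alberti and Marchese [19] applied to measures decomposed along curves.

## 2. Solvability and Compactness

We begin with two known results.

**Proposition 1** (Simons [20]). *Let $(f_j)$ be a uniformly bounded sequence of real functions on a set $X$. Suppose that $\sum\lambda_jf_j$ attains its infimum on $X$ whenever $\lambda_j\ge0$ and $\sum\lambda_j=1$. Then*

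$$\inf_{x\in X}\liminf_{j\to\infty}f_j(x)\le\sup\Big\{\inf_Xf\ \Big|\ f\in\operatorname{co}\{f_1,f_2,\dots\}\Big\}.$$

**Proposition 2** (Saint Raymond [21]; see also Moors [22]). *Let $f$ be a function from a Banach space to $R\cup\{+\infty\}$, not identically $+\infty$. If $f-x^*$ attains its minimum for every continuous linear functional $x^*$, then all the sets $\{f\le\alpha\}$ are relatively weakly compact.*

The first of these gives semicontinuity from existence.

**Proposition 3.** *Let $W\subset\mathcal A(I)$ be bounded in the uniform norm. Suppose that*

$$\Phi_I(x)+\int_Ig(t,x(t))\,dt$$

*attains its minimum over $W$ for every continuous $g$. If $x_k\in W$ and $x_k\to x_0\in\mathcal A(I)$ uniformly, then $\Phi_I(x_0)\le\liminf\Phi_I(x_k)$.*

*Proof.* After adding $\phi_r$ to $L$ for a large $r$, we have $L\ge0$ along all the arcs concerned. We may suppose that $\alpha=\liminf\Phi_I(x_k)$ is finite. Fix an integer $M\ge1$ and put

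$$f_j(x)=\Phi_I(x)+M\int_I\min\{1,\ j|x(t)-x_0(t)|\}\,dt .$$

Every countable convex combination of the $f_j$ attains its minimum over $W$. It does so in the set

$$X=\{x\in W\mid\Phi_I(x)\le\inf\nolimits_W\Phi_I+M\},$$

on which the $f_j$ are uniformly bounded. Testing with the $x_k$ shows that the minimum of each finite convex combination is at most $\alpha$. Proposition 1 therefore yields $y_M\in W$ with

$$\Phi_I(y_M)+M\operatorname{meas}(I\setminus E_M)\le\alpha+1/M,\qquad E_M=\{t\mid y_M(t)=x_0(t)\}.$$

The derivatives of $y_M$ and $x_0$ agree almost everywhere on $E_M$. Hence

$$\int_{E_M}L(t,x_0(t),\dot x_0(t))\,dt\le\alpha+1/M .$$

Since $\operatorname{meas}(I\setminus E_M)\to0$, Fatou's lemma gives $\Phi_I(x_0)\le\alpha$. ∎

We shall say that $L$ satisfies the *solvability condition* if the functional

$$\Phi_I(x)+\int_I[g(t,x(t))+q(t)\cdot\dot x(t)]\,dt$$

attains its minimum (possibly $+\infty$) over $\{x\in\mathcal A(I)\mid\|x\|\le r\}$ for every interval $I$, every $r>0$, every continuous $g$ and every bounded measurable $q$.

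The weak topology of $\mathcal A(I)$ is that of $R^n\times\mathscr L^1$. A weakly convergent sequence of arcs converges uniformly, by the theorems of Dunford–Pettis and Ascoli.

**Solvability Theorem.** *The solvability condition holds if and only if all the sets*

$$\Big\{x\in\mathcal A(I)\ \Big|\ \Phi_I(x)+\int_Iq\cdot\dot x\,dt\le\alpha,\ \|x\|\le r\Big\},$$

*with $I,r,q$ as above and $\alpha\in R$, are weakly compact.*

*Proof.* Suppose the sets are weakly compact. The term $\int g$ is bounded for $\|x\|\le r$ and continuous under uniform convergence. Unless the infimum is $+\infty$, a minimizing sequence therefore has a weakly convergent subsequence, and its limit is a minimizer.

Conversely, assume the solvability condition and consider a nonempty set of the kind described. Define on $\mathscr L^1$

$$f(v)=\inf\Big\{\Phi_I(x)+\int_Iq\cdot\dot x\,dt\ \Big|\ \dot x=v,\ \|x\|\le r\Big\}>-\infty .$$

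The solvability condition with $g=0$ says that Proposition 2 applies to $f$. Since initial values are bounded, our set is relatively weakly compact. It is sequentially weakly closed by Proposition 3, applied to $W=\{\|x\|\le r\}$. The Eberlein–Šmulian theorem completes the proof. ∎

The convexity and basic growth conditions of [1] are preserved when $q(t)\cdot v$ is added to $L$ [1, Proposition 5]. By the semicontinuity theorem of [1], they therefore imply the solvability condition.

## 3. Averaging of Velocities

Fix $p\in[1,\infty]$, and let

$$X(I,\alpha,r)=\{x\in\mathcal A^p(I)\mid\Phi_I(x)\le\alpha,\ \|x\|\le r,\ \|\dot x\|_p\le r\}.$$

We shall say that $L$ satisfies the *$p$-compactness condition* if all these sets are compact in the uniform norm.

For $p>1$ this means exactly that each $\Phi_I$ is sequentially lower semicontinuous in the weak topology of $\mathcal A^p(I)$ (weak\* if $p=\infty$). For every $p$, the function $x\mapsto\|\dot x\|_p$ is lower semicontinuous on $\mathcal A(I)$ under uniform convergence. Hence the solvability condition implies the $1$-compactness condition.

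We set $\dot x(t)=0$ where the derivative does not exist, so that $\dot x(t)$ is a Borel function of $(t,x)\in I\times\mathscr C(I)$. By making $L=+\infty$ on a null set of times, we may also take $L$ to be Borel. Points of $[0,1]\times R^n$ will be denoted by $z$.

Let $X=X(I,\alpha,r)$ and $e(t,x)=(t,x(t))$. A *bundle* is a nonnegative Borel measure $\pi$ on $I\times X$ such that $\pi\le dt\otimes P$ for some finite Borel measure $P$ on $X$. It describes a weighted family of arcs, each observed on its own measurable set of times. Its *trace* $\mu_\pi$, its *mean velocity* $w_\pi$ and its *cost* $\Phi(\pi)$ are defined by

$$\mu_\pi=e_\#\pi,\qquad w_\pi\mu_\pi=e_\#(\dot x(t)\,\pi),\qquad\Phi(\pi)=\int L(t,x(t),\dot x(t))\,d\pi ,$$

where $e_\#$ denotes the image measure. Thus $w_\pi$ is a Borel version of the conditional mean of $\dot x(t)$ given $(t,x(t))$. The integrand defining $\Phi(\pi)$ is summable.

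**Averaging Theorem.** *If $L$ satisfies the $p$-compactness condition, then every bundle satisfies*

$$\int L(z,w_\pi(z))\,d\mu_\pi(z)\le\Phi(\pi).$$

We first treat bundles consisting of whole arcs.

**Proposition 4.** *Assume the $p$-compactness condition, and let $L\ge0$ for $|x|\le r$. Let $P$ be a probability measure on $X(J,\alpha,r)$, and let $\mu$ and $w$ be the trace and mean velocity of $dt\otimes P$. Then there is a probability measure $P^*$ on $\mathscr C(J)$, concentrated on arcs satisfying $\dot y(t)=w(t,y(t))$ almost everywhere, such that*

$$e_\#(dt\otimes P^*)=\mu,\qquad\int\Phi_J\,dP^*\le\int\Phi_J\,dP .$$

*Proof.* Write $J=[a,b]$. Let $D(t)$ be the function $x\mapsto\dot x(t)-w(t,x(t))$, and let $D(t)=0$ for $t\notin J$. Then $D$ is a summable function of $t$ with values in $\mathscr L^1(P)$. The definition of $w$, tested against a countable dense family of continuous functions of the state, gives

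$$E[D(t)\mid x(t)]=0$$

for almost every $t\in J$. Call such times *good*.

We first choose partitions of $J$. For $0\le\sigma<\eta$, let $D_{\eta,\sigma}$ be the step function equal to $D(s)$ on $[s,s+\eta)$ for each $s\in\sigma+\eta\mathbb Z$. Then

$$\frac1\eta\int_0^\eta\!\int_RE|D-D_{\eta,\sigma}|\,dt\,d\sigma=\frac1\eta\int_0^\eta\!\int_RE|D(s+h)-D(s)|\,ds\,dh ,$$

and the right side tends to $0$ with $\eta$ by continuity of translations. Hence there is a sequence of partitions $a=t_0<\dots<t_m=b$, with good interior points and mesh at most $\eta\to0$, for which

$$\delta=\sum_{j=0}^{m-1}\int_{t_j}^{t_{j+1}}E|D(t)-D_j|\,dt\to0 .$$

Here $D_0=0$, and $D_j=D(t_j)$ for $j\ge1$.

For each such partition we construct random arcs $\xi_0,\dots,\xi_{m-1}$. The first has law $P$. Given $\xi_0,\dots,\xi_{j-1}$, the arc $\xi_j$ is drawn from the regular conditional distribution of $P$ given $x(t_j)=\xi_{j-1}(t_j)$. By induction each $\xi_j$ has law $P$, and $\xi_j(t_j)=\xi_{j-1}(t_j)$ almost surely. Let $Y$ be the arc equal to $\xi_j$ on $[t_j,t_{j+1}]$. Except at partition points, $(Y(t),\dot Y(t))$ has the law of $(x(t),\dot x(t))$ under $P$. Consequently

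$$\|Y\|\le r,\qquad E\,\Phi_J(Y)=\int\Phi_J\,dP,\qquad E\|\dot Y\|_p\le r .$$

We claim that for each $t\in J$ the variable

$$M(t)=Y(t)-Y(a)-\int_a^tw(s,Y(s))\,ds$$

tends to $0$ in the mean. Put $Z_j=D_j(\xi_j)$, and let $h_j$ be the length of $[t_j,t_{j+1}]\cap[a,t]$. Then $E|M(t)-\sum h_jZ_j|\le\delta$. Let $E_j$ denote conditional expectation given $\xi_0,\dots,\xi_{j-1}$. The choice of good times ensures that $E_jZ_j=0$.

Let $Z_j'$ be the projection of $Z_j$ on the ball of radius $\rho$ about the origin, and let $Z_j''=Z_j-Z_j'$. Then

$$Z_j=(Z_j'-E_jZ_j')+(Z_j''-E_jZ_j'').$$

The first terms are orthogonal for different $j$ and have second moments at most $\rho^2$. Also $|Z''_j|=(|Z_j|-\rho)^+$ and $\sum h_j^2\le\eta$. It follows that

$$E|M(t)|\le3\delta+\rho\sqrt\eta+2\int_JE(|D(s)|-\rho)^+\,ds .$$

Passing to the limit along the partitions and then letting $\rho\to\infty$ proves the claim.

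On the ball $\|y\|\le r$ of $\mathscr C(J)$, define $\Lambda_\varepsilon(y)=\Phi_J(y)+\varepsilon\|\dot y\|_p$ for $y\in\mathcal A^p(J)$, and $\Lambda_\varepsilon(y)=+\infty$ otherwise. For $\varepsilon>0$ this nonnegative function has compact level sets. Indeed, each level set lies in some $X(J,\alpha',r')$, which is compact and on which both terms are lower semicontinuous. Since

$$E\Lambda_\varepsilon(Y)\le\int\Phi_J\,dP+\varepsilon r,$$

the laws of $Y$ are tight. Let $P^*$ be the weak limit of a subsequence. By lower semicontinuity, $\int\Lambda_\varepsilon\,dP^*$ obeys the same bound for every $\varepsilon$. Thus $P^*$ is concentrated on arcs and satisfies the asserted inequality. The identity $e_\#(dt\otimes P^*)=\mu$ holds because it holds for the law of each $Y$.

Finally, choose a bounded continuous $w_\varepsilon$ with $\int|w-w_\varepsilon|\,d\mu\le\varepsilon$. Replacing $w$ by $w_\varepsilon$ changes the mean of $|y(t)-y(a)-\int_a^tw(s,y(s))\,ds|$ by at most $\varepsilon$, both under $P^*$ and under the law of $Y$. After the replacement this expression is bounded and continuous on the ball. The claim therefore gives

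$$\int\Big|y(t)-y(a)-\int_a^tw(s,y(s))\,ds\Big|\,dP^*(y)\le2\varepsilon .$$

Letting $\varepsilon\to0$ and using all rational $t\in J$, we obtain the differential equation. ∎

*Proof of the Averaging Theorem.* Adding $\phi_r(t)$ to $L$ adds the same finite number to both sides, so we may assume $L\ge0$ for $|x|\le r$. Write $\pi=h\,(dt\otimes P)$ with $h$ Borel and $0\le h\le1$.

If $h\equiv1$, the inequality follows from Proposition 4 after normalizing $P$, because $\int\Phi_I\,dP^*=\int L(z,w(z))\,d\mu$.

Suppose next that $I$ is divided into finitely many intervals $J$, on each of which $h(t,x)=h_J(x)$. Restriction to $J$ maps $X$ into $X(J,\alpha,r)$. Apply the preceding case to the image of $h_JP$ under this map, and add over $J$. The traces involved lie over nonoverlapping time intervals, so the sum is the required inequality.

In general, divide $I$ into $2^k$ equal intervals, and let $h_k(\cdot,x)$ be obtained by averaging $h(\cdot,x)$ on each of them. Then $h_k\to h$ boundedly and almost everywhere. The bundles $\pi_k=h_k(dt\otimes P)$ thus satisfy $\Phi(\pi_k)\to\Phi(\pi)$. Let $\mu$ be the trace of $dt\otimes P$, and write $\mu_{\pi_k}=\rho_k\mu$ and $\mu_\pi=\rho\mu$. Then

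$$\rho_k\to\rho,\qquad\rho_kw_{\pi_k}\to\rho w_\pi\qquad\text{in }\mathscr L^1(\mu).$$

Along a subsequence, $\rho_k\to\rho$ and $w_{\pi_k}\to w_\pi$ almost everywhere on $\{\rho>0\}$. Fatou's lemma and the lower semicontinuity of $L$ in $v$ give

$$\int_{\{\rho>0\}}L(z,w_\pi)\rho\,d\mu\le\liminf\int L(z,w_{\pi_k})\rho_k\,d\mu\le\Phi(\pi).\qquad∎$$

## 4. Existence of a Convex Lagrangian

We can now state the main result.

**Convexity Theorem.** *Let $1\le p\le\infty$. If $L$ satisfies the $p$-compactness condition, then $L$ has a convex representative on $\mathcal A^p$.*

The averaging theorem concerns one measure at a time. The difficulty is that there are uncountably many arcs, and in general no single measure dominates them all. We shall use the following known facts.

**Proposition 5.** (a) [23, Chapter VIII, Theorem 1.1] *There are compact sets $T_k\subset[0,1]$, whose union has full measure, such that $L$ is lower semicontinuous relative to each $T_k\times R^n\times R^n$.*

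(b) (Fan [24]) *Let $\Pi$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $\mathscr F$ be a nonempty convex set. If $b:\Pi\times\mathscr F\to R$ is affine in each argument and continuous in the first, then $\inf_{\mathscr F}\max_\Pi b=\max_\Pi\inf_{\mathscr F}b$.*

(c) (Arsenin–Kunugui [25, Theorem 18.18]) *If a Borel subset of $R^k\times R^m$ has $\sigma$-compact sections over the points of $R^k$, its projection on $R^k$ is Borel.*

In the proof, all arcs belong to $\mathcal A^p$. A *cell* is a pair $\beta=(B,c)$, where $B\subset R^n$ is an open ball with rational center and radius, and $c$ is rational. An arc $x$ *uses $\beta$ at time $t$* if

$$\dot x(t)\in B,\qquad L(t,x(t),\dot x(t))<c .$$

A Borel set $N\subset[0,1]\times R^n$ is *$\beta$-negligible* if, for every feasible arc $x$, the times at which $(t,x(t))\in N$ and $x$ uses $\beta$ form a null set. Countable unions of such sets are $\beta$-negligible.

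An *obstruction* consists of a compact set $A\subset[0,1]\times R^n$, cells $\beta_i=(B_i,c_i)$ and weights $\lambda_i>0$ $(i=1,\dots,m)$, such that $\sum\lambda_i=1$ and

$$L\Big(z,\sum\lambda_iv_i\Big)>\sum\lambda_ic_i\qquad\text{whenever } z\in A,\ v_i\in\operatorname{cl}B_i .$$

**Proposition 6.** *Assume the $p$-compactness condition. For every obstruction there are Borel sets $N_1,\dots,N_m$ with union $A$ such that $N_i$ is $\beta_i$-negligible.*

*Proof.* Fix $j\ge1$ and a dyadic interval $I=[a,b]$ of length $2^{-j}$, and put $X=X(I,j,j)$. Let $\Omega_i(I)$ be the set of pairs $(t,x)\in I\times X$ such that $(t,x(t))\in A$ and

$$\frac{x(s)-x(t)}{s-t}\in\operatorname{cl}B_i,\qquad\Phi_{[t,s]}(x)\le c_i(s-t)\qquad\text{for all } s\in(t,b].$$

This set is compact. To see it, let $(t_k,x_k)\to(t,x)$ with $(t_k,x_k)\in\Omega_i(I)$. Only the inequality needs attention. If $t<t'<s\le b$, then for large $k$

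$$\Phi_{[t',s]}(x_k)\le c_i(s-t_k)+\int_{t_k}^{t'}\phi_j .$$

The $p$-compactness condition on $[t',s]$ gives $\Phi_{[t',s]}(x)\le c_i(s-t)+\int_t^{t'}\phi_j$, and we let $t'\downarrow t$.

By differentiation, for each $x\in X$ and almost every $t$ with $(t,x)\in\Omega_i(I)$,

$$\dot x(t)\in\operatorname{cl}B_i,\qquad L(t,x(t),\dot x(t))\le c_i .$$

Let $\Pi_i$ consist of the nonnegative measures $\pi$ on $\Omega_i(I)$ such that $\pi\le dt\otimes P$ for some $P$ with $P(X)\le1$. The pairs $(\pi,P)$ with these properties form a bounded, weak\* closed, convex set. Hence $\Pi_i$ is convex and weak\* compact. It contains $0$.

We claim that, for any $\pi_i\in\Pi_i$, the greatest measure $\nu$ lying below all the traces $\mu_{\pi_1},\dots,\mu_{\pi_m}$ is zero. Write $\nu=k_i\mu_{\pi_i}$ with $0\le k_i\le1$. The bundle $\pi_i'=(k_i\circ e)\pi_i$ has trace $\nu$. Its mean velocity $w_i$ lies in $\operatorname{cl}B_i$ almost everywhere for $\nu$, and its cost is at most $c_i\nu(A)$. The bundle $\sum\lambda_i\pi_i'$ then has trace $\nu$ and mean velocity $\sum\lambda_iw_i$. By the averaging theorem,

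$$\int_AL\Big(z,\sum\lambda_iw_i(z)\Big)\,d\nu\le\Big(\sum\lambda_ic_i\Big)\nu(A).$$

The definition of an obstruction forces $\nu=0$.

Let $\mathscr F$ be the set of continuous maps $f=(f_1,\dots,f_m)$ from $A$ to the unit simplex. Since $\nu=0$, at almost every point at least one of the densities of the $\mu_{\pi_i}$ with respect to their sum vanishes. Thus $A$ has a Borel partition into sets $A_i$ with $\mu_{\pi_i}(A_i)=0$. Approximate $(1_{A_1},\dots,1_{A_m})$ in $\mathscr L^1(\sum\mu_{\pi_i})$ by continuous maps, and project these on the simplex. This shows that

$$\inf_{f\in\mathscr F}\sum_i\int f_i\,d\mu_{\pi_i}=0\qquad\text{for all }(\pi_1,\dots,\pi_m)\in\Pi_1\times\dots\times\Pi_m .$$

By Proposition 5(b), there is a single $f^I\in\mathscr F$ for which the sum is at most $4^{-j}$ on the whole product. Taking for $\pi_i$ the restriction of $dt\otimes\delta_x$ to $\Omega_i(I)$, we obtain

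$$\int_{\{t\,\mid\,(t,x)\in\Omega_i(I)\}}f^I_i(t,x(t))\,dt\le4^{-j}\qquad\text{for every } x\in X(I,j,j).$$

Now let $I$ and $j$ vary. For $z\in A$ put $f^j(z)=f^I(z)$, where $I$ is the first dyadic interval of length $2^{-j}$ containing the time coordinate of $z$. Define

$$N_i=\Big\{z\in A\ \Big|\ \sum_{j=1}^\infty f_i^j(z)=+\infty\Big\}.$$

These sets are Borel. They cover $A$, because $\sum_if_i^j=1$ for every $j$.

It remains to prove that $N_i$ is $\beta_i$-negligible. Let $x$ be a feasible arc on an interval $J$. There is a $j_0$ such that $x|_I\in X(I,j,j)$ for all $I\subset J$ and $j\ge j_0$. For such $j$, let $E_j$ be the set of times $t$ interior to a dyadic interval $I\subset J$ of length $2^{-j}$ for which $(t,x|_I)\in\Omega_i(I)$. There are at most $2^j$ of these intervals, so

$$\int_{E_j}f^j_i(t,x(t))\,dt\le2^{-j}.$$

Therefore $\sum_{j\ge j_0}1_{E_j}(t)f_i^j(t,x(t))<+\infty$ for almost every $t$.

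Consider a time $t$ with this property which is interior to $J$ and is not a dyadic rational. Suppose also that $x$ is differentiable at $t$, and that $t$ is a Lebesgue point of $L(\cdot,x,\dot x)$. Almost every $t\in J$ qualifies. If $(t,x(t))\in A$ and $x$ uses $\beta_i$ at $t$, then $t\in E_j$ for all large $j$, since $B_i$ is open and $L(t,x(t),\dot x(t))<c_i$. Hence $\sum_jf_i^j(t,x(t))<+\infty$, and $(t,x(t))\notin N_i$. ∎

*Proof of the Convexity Theorem.* Take the sets $T_k$ of Proposition 5(a). We may assume $L=+\infty$ for $t\notin\bigcup T_k$, since this raises $L$ without changing the functionals.

Consider the obstructions whose weights are rational and whose set $A$ is the intersection of some $T_k\times R^n$ with a closed ball of rational center and radius. There are countably many. Apply Proposition 6 to each, and for every cell $\beta$ let $N_\beta$ be the union of all the resulting sets $N_i$ with $\beta_i=\beta$. Then $N_\beta$ is $\beta$-negligible. Define

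$$\Gamma(z)=\{(v,a)\in R^{n+1}\mid a\ge L(z,v)\}\ \setminus\bigcup_{\beta=(B,c),\ z\in N_\beta}B\times(-\infty,c).$$

The graph of $\Gamma$ is Borel. Each $\Gamma(z)$ is closed and is stable under increase of $a$. Along every feasible arc,

$$(\dot x(t),L(t,x(t),\dot x(t)))\in\Gamma(t,x(t))\qquad\text{for almost every } t .$$

We show that $\operatorname{cl}\operatorname{co}\Gamma(z)$ lies in the epigraph of $L(z,\cdot)$. That epigraph is closed, so it is enough to consider combinations with positive rational weights. Suppose $(v_i,a_i)\in\Gamma(z)$ and

$$L\Big(z,\sum\lambda_iv_i\Big)>\sum\lambda_ia_i .$$

Choose rational $c_i>a_i$ for which the inequality persists. Since $\Gamma(z)$ is nonempty, $z$ lies in some $T_k\times R^n$. By Proposition 5(a) there are balls $B_i\ni v_i$ and a set $A\ni z$ which, with the $c_i$ and $\lambda_i$, form one of our countably many obstructions. Then $z\in N_{(B_i,c_i)}$ for some $i$. This contradicts $(v_i,a_i)\in\Gamma(z)$.

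It follows that $\operatorname{cl}\operatorname{co}\Gamma(z)$ is the epigraph of a lower semicontinuous convex function $\tilde L(z,\cdot)\ge L(z,\cdot)$. To check measurability, consider

$$\{(z,v,a)\mid\operatorname{dist}((v,a),\operatorname{co}\Gamma(z))<1/k\}.$$

By Carathéodory's theorem, this is the projection of the Borel set obtained by adjoining as further coordinates $n+2$ points of $\Gamma(z)$ and weights whose combination is at distance less than $1/k$ from $(v,a)$. The sections of that set are $\sigma$-compact, so the projection is Borel by Proposition 5(c). The intersection over $k$ is the epigraph of $\tilde L$. Thus $\tilde L$ is Borel.

Along a feasible arc we have $\tilde L=L$ almost everywhere. Along any other arc both integrals are $+\infty$, because $\tilde L\ge L$. ∎

**Corollary 1.** *If $L$ satisfies the solvability condition, it has a convex representative $\tilde L$ on $\mathcal A$. In particular, $L$ and $\tilde L$ define the same problem of Bolza for every endpoint cost $l$.*

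*If moreover $L=\inf_uK$ for an $\mathscr L\times\mathscr B$-measurable $K$, then $\tilde K=\max\{K,\tilde L\}$ assigns the same cost as $K$ to every pair $(x,u)$, and $\inf_u\tilde K=\tilde L$ is convex in $v$.*

*Proof.* The solvability theorem gives the $1$-compactness condition. If $(x,u)$ has finite cost, then $x$ is feasible, and $\tilde L=L\le K$ almost everywhere along the pair. Otherwise both costs are $+\infty$. Finally, $\inf_u\tilde K=\max\{L,\tilde L\}=\tilde L$. ∎

Call a multifunction $F(t,x)\subset R^n$ *normal* if its graph is $\mathscr L\times\mathscr B$-measurable and is closed in $(x,v)$ for each $t$. Empty values are allowed. Its *trajectories* are the arcs with $\dot x(t)\in F(t,x(t))$ almost everywhere. Its *indicator*, equal to $0$ on the graph and $+\infty$ elsewhere, satisfies our standing assumptions.

**Corollary 2.** *Let $F$ be normal and $C_0,C_1\subset R^n$ closed. Let $\mathcal S$ be the set of trajectories on $[0,1]$ with $x(0)\in C_0$ and $x(1)\in C_1$. If $\mathcal S$ is compact in the uniform norm, there is a multifunction $G\subset F$, with Borel graph and closed convex values, whose trajectories with these endpoint conditions are exactly the members of $\mathcal S$.*

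*The hypothesis holds, in particular, if $\mathcal S$ is relatively weakly compact and $\int_0^1g(t,x(t))\,dt$ attains its minimum on $\mathcal S$ for every continuous $g$.*

*Proof.* The union $Z$ of the graphs of the members of $\mathcal S$ is compact. Let $L$ be the indicator of the multifunction equal to $F$ on $Z$ and empty elsewhere. A feasible arc on $[a,b]$ has its graph in $Z$. It can therefore be completed to a member of $\mathcal S$, using an initial piece of one member and a final piece of another. So the feasible arcs on $I$ are exactly the restrictions of members of $\mathcal S$, and the $1$-compactness condition holds. Take $G(z)=\{v\mid\tilde L(z,v)\le0\}$.

The last assertion follows from Proposition 3, applied to the indicator of $F$ with $W=\mathcal S$. ∎

*Remark.* If $L$ is finite and continuous, all affine arcs are feasible. Then $\tilde L(z,v)=L(z,v)$ for almost every $z$ and all rational $v$, and continuity makes $L$ itself convex. This recovers the classical theorem.

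We do not settle the case of $p=1$ with semicontinuity in place of compactness, or that of Lagrangians which are not lower semicontinuous in $x$. Except in Corollary 2, our hypotheses are imposed on all subintervals.

## 5. Limits of the Converse

Two examples show that the passage to a Borel representative cannot be avoided. In both, $L$ is the indicator of a bounded multifunction whose trajectories on each interval form a closed set. The solvability condition therefore holds.

*Example 1.* Let $n=1$, with $F(x)=\{-\operatorname{sgn}x\}$ for $x\ne0$ and $F(0)=\{-1,1\}$. The trajectories on $[a,b]$ are the arcs $\pm(c-t)$ with $c\ge b$. Suppose that $L'$ defines the same functionals, is convex in $v$, and is lower semicontinuous in $(x,v)$. By Fubini's theorem, for almost every $t$ we have $L'(t,x,-\operatorname{sgn}x)=0$ for almost every $x$. Hence $L'(t,0,\pm1)\le0$, and so $L'(t,0,0)\le0$. This makes the zero arc feasible, which it is not. Thus convexity and joint lower semicontinuity cannot always be had together.

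*Example 2.* Let $S$ be the Sierpiński gasket with vertices $0,e_1,e_2\in R^2$. Let $F=\{e_1,e_2\}$ on $S$ and $F=\varnothing$ elsewhere. Every nonempty value of $F$ is nonconvex, and trajectories use both velocities in every relatively open part of $S$. We check that the trajectories nevertheless form a closed set.

A uniform limit $x$ of trajectories stays in $S$ and has $\dot x=(\sigma,1-\sigma)$ with $0\le\sigma\le1$. Suppose $0<\sigma(t)<1$ at an interior point of differentiability. All the sets $2^kS$ lie in the closed set

$$W=\mathbb Z^2+\operatorname{co}\{0,e_1,e_2\}.$$

After integer translations, a subsequence of the curves $s\mapsto2^kx(t+2^{-k}s)$ converges to a line of positive slope in $W$. But just before such a line crosses a vertical line of the integer grid, it is interior to the upper right half of a unit square, and so outside $W$. Hence $\sigma\in\{0,1\}$ almost everywhere, and $x$ is a trajectory.

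One might expect Corollary 2 to be a special case of a relaxation theorem. Such a theorem would say that, once suitable negligible velocities are discarded, taking convex hulls adds only limits of trajectories. This is false, however the velocities are chosen.

**Nonrelaxation Theorem.** *There are a closed set $S\subset R^4$ and a continuous function $U$ on $R^4$ such that the multifunction $F$, equal to $\{e_1,e_2,e_3,e_4\}$ on $S$ and empty elsewhere, has the following properties on $[0,1]$.*

(a) *$U$ is nonincreasing along every uniform limit of trajectories of $F$.*

(b) *Let $G$ have convex values and an $\mathscr L\times\mathscr B$-measurable graph. If every trajectory of $F$ is a trajectory of $G$, then $G$ has a trajectory with $U(x(1))=U(x(0))+\frac12$.*

(c) *The closure of the set of trajectories of $F$ is not the set of trajectories of any normal multifunction.*

*Proof.* Let $\kappa$ be the Cantor function, extended by $\kappa(a+1)=\kappa(a)+1$. The measure $d\kappa$ is carried by a closed null set $C$. Put

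$$U(x)=x_1-\kappa(x_3),\qquad S=\{x\mid x_1-\kappa(x_3)=x_2-\kappa(x_4)\}.$$

Along a trajectory, $x_3$ and $x_4$ are nondecreasing. Hence, as measures in $t$, both $dU\le\dot x_1\,dt$ and $dU\le\dot x_2\,dt$. Since $\min\{\dot x_1,\dot x_2\}=0$ almost everywhere, $dU\le0$. This proves (a).

Parametrize $S$ by

$$\chi(u,a,b)=(u+\kappa(a),\ u+\kappa(b),\ a,\ b).$$

Let $\gamma$ be the inverse of $a\mapsto a+\kappa(a)$, and let $\Sigma=\gamma^{-1}(C)$. The functions $\gamma$ and $\kappa\circ\gamma$ are Lipschitz, and their sum is the identity. We have $\dot\gamma=1$ off $\Sigma$, and $\dot\gamma=0$ almost everywhere on $\Sigma$ because $C$ is null. The image under $\gamma$ of Lebesgue measure on $\Sigma$ is $d\kappa$.

For all $u,s,b$, the arc $t\mapsto\chi(u,\gamma(t+s),b)$ is thus a trajectory of $F$. Its velocity is $e_1$ for almost all $t$ with $t+s\in\Sigma$, and $e_3$ when $t+s\notin\Sigma$. If these arcs are trajectories of $G$, integration over $s$, $u$ and $b$ gives

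$$e_1\in G(t,\chi(u,a,b))\qquad\text{almost everywhere for } dt\,du\,d\kappa(a)\,d\kappa(b).$$

By symmetry the same is true of $e_2$, and by convexity it is true of $(e_1+e_2)/2$. The measure is invariant under the substitution $u\mapsto u+t/2$. Therefore, for almost every $(u,a,b)$, the arc $t\mapsto\chi(u+t/2,a,b)$ is a trajectory of $G$. Along it $U=u+t/2$, which proves (b).

Suppose the closure in (c) were the set of trajectories of a normal $F'$. We may take $F'$ empty off $S$. Every point of $[0,1]\times S$ lies on the graph of one of the trajectories of $F$ just described. So trajectories of $F'$ on subintervals extend to $[0,1]$. The trajectories on $[0,1]$ form a closed family with Lipschitz constant $1$, and hence the indicator of $F'$ satisfies the $1$-compactness condition. The convexity theorem yields a convex-valued Borel $G$ with the same trajectories as $F'$. This contradicts (a) and (b). ∎

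Finally, one may ask for a condition on the values of $L$ that is both necessary and sufficient for solvability, like the criteria of [10, 11] for independent $x$ and $v$. No Borel condition can serve.

**Proposition 7.** *In the space of nonempty compact subsets of $[0,1]\times R^3\times R^3$ with the Hausdorff metric, the sets whose indicators satisfy the solvability condition do not form a Borel family.*

*Proof.* Identify $\Delta=\{0,1\}^{\mathbb N}$ with the Cantor set in $[0,1]$, and let $\Delta_0$ consist of the sequences with finitely many ones. By a theorem of Hurewicz [25, Section 27.B], the compact subsets of $\Delta_0$ do not form a Borel family among those of $\Delta$.

Partition $[0,1]$ into Borel sets $E_1,E_2,\dots$, each meeting every interval in positive measure. Let $r_m$ be the Rademacher functions, and let $r_\infty=0$. For $y\in\Delta$, let $m_k(y)$ be the position of the $k$th one in $y$, or $\infty$ if there is none. Define $\xi_y$ by $\xi_y(0)=0$ and $\dot\xi_y=r_{m_k(y)}$ on $E_k$. Since $r_m\to0$ weakly, $\xi_y$ depends continuously on $y$ in the uniform norm. On any given interval, $|\dot\xi_y|=1$ almost everywhere if and only if $y\notin\Delta_0$.

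To a nonempty compact $Y\subset\Delta$ assign the compact set

$$\{(t,x,v)\mid x_2\in Y,\ x_1=\xi_{x_2}(t),\ |x_3|\le1,\ |v_1|=|v_3|=1,\ v_2=0\}.$$

The assignment is continuous. If $Y\subset\Delta_0$, there is no feasible arc on any interval, and the solvability condition holds trivially. If $Y$ contains some $y\notin\Delta_0$, zigzags in $x_3$ give feasible arcs converging weakly to the infeasible arc $(\xi_y,y,0)$. The condition then fails, by the solvability theorem. The family in question thus has a continuous preimage which is not Borel. ∎

## References

1. R. T. Rockafellar, Existence theorems for general control problems of Bolza and Lagrange, *Advances in Math.* **15** (1975), 312–333.
2. L. Tonelli, "Fondamenti di Calcolo delle Variazioni," Zanichelli, Bologna, 1921–1923.
3. A. F. Filippov, On certain questions in the theory of optimal control, *SIAM J. Control* **1** (1962), 76–84.
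4. L. Cesari, Existence theorems for weak and usual optimal solutions in Lagrange problems with unilateral constraints. I, *Trans. Amer. Math. Soc.* **124** (1966), 369–412.
5. P. Marcellini and C. Sbordone, Semicontinuity problems in the calculus of variations, *Nonlinear Anal.* **4** (1980), 241–257.
6. P. Brunovský, On the necessity of a certain convexity condition for lower closure of control problems, *SIAM J. Control* **6** (1968), 174–185.
7. A. Cellina and A. Ornelas, Convexity and the closure of the solution set to differential inclusions, *Boll. Un. Mat. Ital. B* (7) **4** (1990), 255–263.
8. J.-P. Aubin and A. Cellina, "Differential Inclusions," Springer, Berlin, 1984.
9. A. Pliś, Trajectories and quasitrajectories of an orientor field, *Bull. Acad. Polon. Sci.* **11** (1963), 369–370.
10. C. Olech, Weak lower semicontinuity of integral functionals, *J. Optim. Theory Appl.* **19** (1976), 3–16.
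11. A. D. Ioffe, On lower semicontinuity of integral functionals. I, *SIAM J. Control Optim.* **15** (1977), 521–538.
12. M. Amar, G. Bellettini and S. Venturini, Integral representation of functionals defined on curves of $W^{1,p}$, *Proc. Roy. Soc. Edinburgh Sect. A* **128** (1998), 193–217.
13. R. C. Barnard and P. R. Wolenski, Flow invariance on stratified domains, arXiv:1208.4742.
14. J. M. Ball and F. Murat, $W^{1,p}$-quasiconvexity and variational problems for multiple integrals, *J. Funct. Anal.* **58** (1984), 225–253.
15. G. Brunick and S. Shreve, Mimicking an Itô process by a solution of a stochastic differential equation, *Ann. Appl. Probab.* **23** (2013), 1584–1628.
16. L. Ambrosio, N. Gigli and G. Savaré, "Gradient Flows in Metric Spaces and in the Space of Probability Measures," Birkhäuser, Basel, 2005.
17. M. Korda and R. Ríos-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.
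18. J. Rainwater, A note on the preceding paper, *Duke Math. J.* **36** (1969), 799–800.
19. G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, *Geom. Funct. Anal.* **26** (2016), 1–66.
20. S. Simons, A convergence theorem with boundary, *Pacific J. Math.* **40** (1972), 703–708.
21. J. Saint Raymond, Weak compactness and variational characterization of the convexity, *Mediterr. J. Math.* **10** (2013), 927–940.
22. W. B. Moors, Weak compactness of sublevel sets, *Proc. Amer. Math. Soc.* **145** (2017), 3377–3379.
23. I. Ekeland and R. Temam, "Convex Analysis and Variational Problems," North-Holland, Amsterdam, 1976.
24. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
25. A. S. Kechris, "Classical Descriptive Set Theory," Springer, New York, 1995.
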